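# Large deviations at the hard edge of diluted Wishart random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small eigenvalues make a covariance matrix hard to invert. We ask how unlikely it is for a diluted Wishart matrix to have almost none. For $N\times\alpha N$ data matrices with $\alpha\ge1$ and independent entries, equal to one with probability $d/N$ and to zero otherwise, we study the rate function $\Psi_x(k)$ of the fraction $k$ of eigenvalues smaller than $x$, as $k\to0$ and $\alpha\to1$. We prove that its behavior changes abruptly at $x=1/d$. For $x\le1/d$ it stays bounded. For $x>1/d$ it diverges, and we find the two leading terms of the divergence, uniformly in the ratio of $k$ to $\alpha-1$. For square data matrices, $\Psi_x(k)\sim 8dx\ln(1/k)/(\pi k)^2$. The proof rests on a deterministic result of Alon–Boppana type for the bottom of the spectrum. Among nearly balanced bipartite graphs of large girth and given large average degree, biregular graphs asymptotically minimize the number of singular values below any fixed $s>1$.

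## I. Introduction

Regression, discriminant analysis and portfolio selection all require the inverse of a sample covariance matrix, so their accuracy depends on its smallest eigenvalues. The difficult case is that of about as many measurements as variables. The spectrum of a Wishart matrix then reaches the origin, known as the hard edge, and a sample with few small eigenvalues is a rare event.

For Gaussian data, the Coulomb gas method gives the large deviations of the smallest eigenvalue [1] and of the number of eigenvalues beyond a threshold [2]. For sparse data, Pérez Castillo and Metz [3], building on [4], used replicas to express the cumulant generating function of the number $\mathcal I_N(x)$ of eigenvalues below $x$ through distributional equations. They solved these numerically, with twice as many measurements as variables. That approach has since been reviewed and extended [5,6]. On the rigorous side, Bordenave and Caputo [7] proved large deviation principles for the neighborhoods in sparse random graphs. Augeri [8] proved one for the spectral measure of sparse Wigner matrices with diverging mean degree. To obtain the cost of an atypical eigenvalue count from such principles, one must still optimize over all random trees or all variance profiles.

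Here we ask what it costs to empty the interval $[0,x)$ when the data matrix is square or nearly square. At fixed mean degree, a change in the degrees has probability $e^{-O(N)}$, whereas an extensive number of short cycles is far less likely. The question is therefore an extremal one: how many edges does a locally tree-like bipartite graph need in order to have few small singular values?

At the top of the spectrum, Hoory [9] bounded the spectral radius of the universal cover of an irregular graph in terms of its average degrees. At the bottom, the limiting density [10] and the smallest singular value [11] are known for random biregular graphs. Bounds on median eigenvalues [12] apply to irregular graphs, but they concern a single eigenvalue and their extremal graphs are full of short cycles. We know of no earlier sharp bound on the number of small singular values of irregular graphs of large girth.

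In this work we prove such a bound for large average degree, and we deduce the asymptotics of the rate function at the hard edge. Section II defines the model, Sec. III presents the results, and Sec. IV lists what remains open. Appendix A proves the deterministic bound and Appendix B contains the probability estimates.

## II. The ensemble and the general setting

We take the ensemble of [3] with unit weights, which is the case solved numerically there. Fix $d>0$ and $\alpha\ge1$, and let $P=\lceil\alpha N\rceil$. The $N\times P$ matrix $\boldsymbol\xi$ has independent entries, equal to $1$ with probability $d/N$ and to $0$ otherwise. The covariance matrix is $\boldsymbol M=\boldsymbol\xi\boldsymbol\xi^T/d$.

For $x>0$, let $\mathcal I_N(x)$ be the number of eigenvalues of $\boldsymbol M$ strictly smaller than $x$. Equivalently, it counts those of the $N$ singular values of $\boldsymbol\xi$ that are smaller than $s=\sqrt{dx}$. The rate function and the cumulant generating function are

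$$
\Psi_x(k)=-\lim_{N\to\infty}\frac1N\ln\mathrm{Prob}\big[\mathcal I_N(x)=\lfloor kN\rfloor\big],\qquad
\mathcal F_x(y)=-\lim_{N\to\infty}\frac1N\ln\big\langle e^{-y\mathcal I_N(x)}\big\rangle. \tag{1}
$$

We do not need these limits to exist. Every statement about them holds for both the lower and the upper limit.

The graph of a matrix is the bipartite graph in which row $i$ and column $\mu$ are joined when $\xi_{i\mu}\neq0$. Its girth is the length of its shortest cycle. Our results involve the function

$$
\rho(k,\gamma)=\inf_{0<\omega\le\pi/2}\frac{\pi k+\gamma\omega}{\sin\omega},\qquad k,\gamma\ge0. \tag{2}
$$

It is increasing in both arguments and lies between $\pi k+\gamma$ and $\pi k+\pi\gamma/2$. Its boundary values are $\rho(k,0)=\pi k$ and $\rho(0,\gamma)=\gamma$.

## III. Results

**Theorem 1.** *Let $d,x>0$, $\alpha\ge1$ and $0\le k\le1$.*

*(a) If $x\le1/d$, then $\Psi_x(k)\le2\alpha d+1-\ln d$.*

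*(b) If $x>1/d$, then $\Psi_x(k)=\infty$ if and only if $k=0$ and $\alpha=1$.*

*(c) If $x>1/d$ and $k+\alpha-1$ is positive and tends to zero, then*

$$
\Psi_x(k)=D_*\ln\frac{D_*}{d}-D_*+O\big(D_*^{1-c}\big),\qquad D_*=\frac{4dx}{\rho(k,\alpha-1)^2}. \tag{3}
$$

*Here $c>0$ is an absolute constant, and the implied constant depends only on $d$ and $x$.*

For $x>1/d$, Eq. (3) interpolates between the two laws

$$
\Psi_x(k)\sim\frac{8dx}{\pi^2k^2}\ln\frac1k\quad(\alpha=1,\ k\to0),\qquad
\Psi_x(0)\sim\frac{8dx}{(\alpha-1)^2}\ln\frac1{\alpha-1}\quad(\alpha\to1). \tag{4}
$$

The second one governs the probability that the smallest eigenvalue is at least $x$. Neither amplitude vanishes as $x$ decreases to $1/d$, so the change of behavior is discontinuous.

The two regimes have different mechanisms. For $x\le1/d$ the interval can be emptied by a matching, for which $\boldsymbol M$ is $1/d$ times the identity. For $x>1/d$ the sample has to become much denser. Appendix B shows that, conditioned on the rare event, it has $D_*+O(D_*^{1-c})$ nonzero entries per row with high probability.

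The opposite end of the rate function is always finite, since the zero matrix gives $\Psi_x(1)\le\alpha d$. The asymmetry observed in [3] therefore becomes unbounded at the hard edge when $x>1/d$.

The threshold is also visible in the generating function. For $\alpha=1$ and $y\to+\infty$,

$$
\mathcal F_x(y)\le d+1-\ln d\quad(x\le1/d),\qquad
\mathcal F_x(y)\sim\Big(\frac{18\,dx}{\pi^2}\,y^2\ln y\Big)^{1/3}\quad(x>1/d). \tag{5}
$$

The main difficulty in proving Eq. (3) is to show that no irregular structure does better than a biregular one. This is the content of our second result, which also allows weights.

**Theorem 2.** *There is an absolute constant $c>0$, and for each $s>1$ a constant $C_s$, with the following property. Consider a sequence of real $N\times P$ matrices with $N\to\infty$, $P\ge N$ and $P/N\to1+\gamma$. Suppose that their entries lie in $[-1,1]$, that $O(N)$ entries are nonzero, that $\sum_{i,\mu}\xi_{i\mu}^2\le DN$, and that the girth tends to infinity. If at most $(k+o(1))N$ singular values are smaller than $s$, then*

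$$
\rho(k,\gamma)\ge\frac{2s}{\sqrt D}\big(1-C_sD^{-c}\big). \tag{6}
$$

Biregular graphs attain this bound up to the error term, as Eq. (B4) shows. The identity matrix shows that $s>1$ is necessary. Direct sums of incidence matrices of projective planes show that the girth assumption cannot be dropped (compare [12]).

Taking $\boldsymbol\xi$ to be an adjacency matrix gives a statement about arbitrary graphs. If the girth diverges and the average degree is at most $D$, then for $s>1$ the fraction of eigenvalues in $(-s,s)$ is asymptotically at least $\frac{2s}{\pi\sqrt D}(1-C_sD^{-c})$. To leading order in $D$, this is the mass that the Kesten–McKay law gives to the interval.

The proof of Theorem 2 has three parts. A concavity property of the Bethe free energy shows that, if there are few singular values below some $s>1$, then almost all local Green functions are small. Next we write the eigenvalue count as a sum of phases of Green functions, and rearrange it into nonnegative terms up to a small error. Finally, Hölder's inequality relates these terms to the number of edges.

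## IV. Conclusion

We have determined the cost of clearing the small eigenvalues of a nearly square diluted Wishart matrix with unit weights. The cost per variable is bounded up to $x=1/d$, and beyond this point it diverges according to Eq. (3). The derivation uses no replicas, so Eq. (5) offers an exact test for solutions of the equations of [3] at large $y$.

Two questions remain open. Theorem 2 covers bounded weights, but we have proved the matching probability estimates only for unit weights. Also, for $\alpha=1$ and $x>1/d$ we have shown that $\mathrm{Prob}[\mathcal I_N(x)=0]$ decays faster than exponentially, but we have not found its speed. Direct sums of projective planes suggest $N\ln N$.

## Appendix A: Derivation of the bound on small singular values

### 1. Cavity equations on the universal cover

Let $G$ be the graph of a finite real matrix $\boldsymbol\xi$, with edge weights $a_e=\xi_e^2$. Put $\tau_v=+1$ on rows and $\tau_v=-1$ on columns. Give each vertex a *potential* $\eta_v$ in the half-plane $\mathbb H=\{\mathrm{Re}\,z>0\}$, and let

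$$
Z=\mathrm{diag}(\eta_v)+\begin{pmatrix}0&\boldsymbol\xi\\-\boldsymbol\xi^T&0\end{pmatrix}.
$$

Lift $Z$ to an operator $\tilde Z$ on the universal cover of $G$, component by component. With $\tilde v$ any lift of $v$ and Log the principal logarithm, define

$$
h_v=(\tilde Z^{-1})_{\tilde v\tilde v},\qquad F=\sum_v(\mathrm{Log}\,\tilde Z)_{\tilde v\tilde v}.
$$

Let $h_{u\to v}$ be the value of $h_u$ on the tree after one lifted edge $\tilde u\tilde v$ is cut. The functions $h_v$ and $h_{u\to v}$ are holomorphic in the potentials and take values in $\mathbb H$.

Every finite graph has $n$-sheeted covers $G_n$ whose girth diverges along a sequence of $n$. Let $Z_n$ be the lift of $Z$ to $G_n$. For small $\delta>0$ the norms of $1-\delta Z_n$ and $1-\delta\tilde Z$ are bounded by a constant less than one. Power series expansions then show that $n^{-1}\mathrm{tr\,Log}\,Z_n\to F$, and that the diagonal entries of $Z_n^{-1}$ above $v$ tend uniformly to $h_v$. In particular,

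$$
\partial F/\partial\eta_v=h_v. \tag{A1}
$$

Suppose there are $N$ rows and $P\ge N$ columns. Let $\nu$ be the limit of $n^{-1}$ times the counting measure of the singular values of $G_n$. It has mass $N$, and its moments count closed walks on the universal cover. If all potentials equal $\eta$, then

$$
F(\eta)=(P-N)\,\mathrm{Log}\,\eta+\int\mathrm{Log}(\eta^2+\sigma^2)\,d\nu(\sigma). \tag{A2}
$$

Schur's formula gives $1/h_v=\eta_v+\sum_ua_{uv}h_{u\to v}$, and the same expression without the term $u$ for $1/h_{v\to u}$. For an edge $e=uv$ put

$$
w_e=a_eh_{u\to v}h_{v\to u},\qquad q_e=\frac{w_e}{1+w_e},\qquad p_v=\eta_vh_v .
$$

Then

$$
h_u=(1-q_e)h_{u\to v},\quad q_e=a_eh_vh_{u\to v},\quad q_e(1-q_e)=a_eh_uh_v,\quad p_v+\sum_{e\ni v}q_e=1. \tag{A3}
$$

For positive potentials, $p_v$ and $q_e$ are the monomer and dimer probabilities of the matching model [13,14].

We also need the Bethe formula

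$$
F=-\sum_v\mathrm{Log}\,h_v+\sum_e\mathrm{Log}(1-q_e). \tag{A4}
$$

This is the formula of Banks et al. [15] with complex potentials, and their argument applies. The right side equals $\sum_v\mathrm{Log}(\eta_v+\sum_ua_{uv}h_{u\to v})-\sum_e\mathrm{Log}(1+w_e)$, which is stationary in each $h_{u\to v}$. Its derivative in $\eta_v$ is therefore $h_v$. By Eq. (A1) the two sides differ by a constant, and letting all potentials tend to $+\infty$ shows that the constant is zero.

### 2. Origin of the threshold

A superscript $0$ denotes values when all potentials equal $1$.

**Lemma 1.** *Suppose that all $a_e\le1$, $P=(1+\gamma)N$, and $\nu([0,s))\le kN$ for some $s>1$. Then*

$$
\sum_vh_v^0=\gamma N+2\int\frac{d\nu}{1+\sigma^2}\le\frac{2s^2}{s^2-1}(\gamma+2k)N,\qquad q^0_{uv}\le2h_u^0h_v^0 .
$$

*Proof.* Since $0<h^0_{u\to v}\le1$, we have $0<q_e^0\le1/2$. The last claim follows from Eq. (A3).

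Let a dot denote the derivative in the common potential $\eta$ at $\eta=1$, and put $\phi_v=\dot h_v/h_v$. Equation (A3) gives

$$
h_v+\dot h_v+\sum_{e\ni v}\dot q_e=0,\qquad \phi_u+\phi_v=\frac{1-2q_e}{q_e(1-q_e)}\,\dot q_e .
$$

Multiply the first identity by $\phi_v$ and sum over $v$:

$$
\ddot F=\sum_v\dot h_v=-\sum_vh_v\phi_v^2-\sum_e\frac{1-2q_e}{q_e(1-q_e)}\,\dot q_e^{\,2}\le0 .
$$

By Eq. (A2), this says that $2\int(\sigma^2-1)(1+\sigma^2)^{-2}d\nu\le\gamma N$. The integrand is at least $-1$, so

$$
\frac{s^2-1}{s^2+1}\int_{\sigma\ge s}\frac{2\,d\nu}{1+\sigma^2}\le(\gamma+2k)N .
$$

Finally $\sum_vh_v^0=\dot F=\gamma N+2\int(1+\sigma^2)^{-1}d\nu$, and the range $\sigma<s$ contributes at most $2kN$. ∎

### 3. Two inequalities for the phases

Fix $\theta_0\in(-\pi/2,\pi/2)$. For $|\theta|<\pi/2$ put $t=\theta-\theta_0$ and

$$
\chi(t)=1-t\cot t,\qquad R=\frac t{\sin t},\qquad E=\sqrt{R^2-1},\qquad\kappa=\frac{\cos\theta_0}{\cos\theta}.
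$$

Define

$$
g(\theta)=\mathrm{sgn}(t)\,(\chi+\kappa E),\qquad \Lambda(\theta)=t+ig(\theta),\qquad m_\pm(\theta)=\cos\theta+t\sin\theta\pm g(\theta)\cos\theta .
$$

The Taylor series of $\chi$ on $(-\pi,\pi)$ has nonnegative coefficients. The same holds for $\psi(t)=(\chi/t)'=\csc^2t-t^{-2}$, and $\psi\ge1/3$. Since $\mathrm{sgn}(t)E=t\sqrt\psi$, the functions $\Lambda$ and $m_\pm$ are Lipschitz on $\{\cos\theta\ge\delta\}$. The Lipschitz constant is polynomial in $1/\delta$, uniformly in $\theta_0$.

**Lemma 2.** *(i) We have $m_+m_-\ge\cos^2\theta_0$, $\ m_\pm\ge\frac19\cos^2\theta_0$, and $g\sin\theta\ge-1$.*

*(ii) If $q$ is a nonnegative multiple of $e^{i(\theta_1-\theta_2)}$, then*

$$
\mathrm{Im}\,q-\mathrm{Re}\big[(\Lambda(\theta_1)-\Lambda(\theta_2))\,q\big]\ge0 .
$$

*Proof.* (i) Let $f=1+t\tan\theta$. Since $\kappa=\cos t+\tan\theta\sin t$, we have $f=\chi+\kappa R$. Hence $f>|g|$ and

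$$
f^2-g^2=\kappa^2+2\chi\kappa(R-E)\ge\kappa^2 .
$$

As $m_\pm=(f\pm g)\cos\theta$, both are positive and the first claim follows. The second then follows from $m_++m_-\le2+2\pi<9$. If $g\sin\theta<0$, then $t\tan\theta<0$, so $|g|<f<1$.

(ii) With $\beta=\theta_1-\theta_2$, the expression equals $|q|\sin\beta\,[\chi(\beta)+g(\theta_1)-g(\theta_2)]$. Since $\chi$ is even and nonnegative, both signs of $\beta$ are covered once we show

$$
g(\theta_1)-g(\theta_2)\ge\chi(\theta_1-\theta_2)\qquad\text{for }\theta_1>\theta_2. \tag{A5}
$$

Suppose first that $\theta_2\ge\theta_0$. The function $\chi$ is superadditive on $[0,\pi)$, and $\kappa E=R\sqrt\psi/(\cot t-\tan\theta_0)$ is increasing for $t>0$. This gives (A5). The case $\theta_1\le\theta_0$ follows by reversing the signs of all angles.

In the remaining case, write $\theta_1=\theta_0+t_1$ and $\theta_2=\theta_0-t_2$ with $t_1,t_2>0$. Subscripts denote values at $\theta_1$ and $\theta_2$. We have

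$$
\frac{\sin t_2}{\kappa_1}+\frac{\sin t_1}{\kappa_2}=\sin(t_1+t_2).
$$

For $0<t<\pi$ we have $E\ge R-1$. We also have $E\ge\tan(t/2)$, because $R\ge1/\cos(t/2)$. The arithmetic–geometric mean inequality now gives

$$
\begin{aligned}
\sin(t_1+t_2)\,(\kappa_1E_1+\kappa_2E_2)
&\ge E_1\sin t_2+E_2\sin t_1+2\sqrt{E_1\sin t_1\,E_2\sin t_2}\\
&\ge(R_1-1)\sin t_2+(R_2-1)\sin t_1+4\sin\tfrac{t_1}2\sin\tfrac{t_2}2\\
&\ge R_1\sin t_2+R_2\sin t_1-\sin(t_1+t_2)\\
&=\sin(t_1+t_2)\,[\chi(t_1+t_2)-\chi(t_1)-\chi(t_2)].
\end{aligned}
$$

The third line uses $\sin t_1+\sin t_2-\sin(t_1+t_2)=4\sin\frac{t_1}2\sin\frac{t_2}2\sin\frac{t_1+t_2}2$. This proves (A5). ∎

The quantity we shall estimate is

$$
T=\mathrm{Im}\,F+\theta_0\sum_v\tau_v .
$$

The next lemma controls the part of the graph where the Green functions are not small. It requires no information about that part.

**Lemma 3.** *On any finite weighted bipartite graph, write each potential as a finite sum $\eta_v=\sum_l\zeta_{vl}$ of terms in $\mathbb H$. Then*

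$$
T+\sum_{v,l}\tau_v\,\mathrm{Re}\big[\Lambda(-\tau_v\arg\zeta_{vl})\,\zeta_{vl}h_v\big]\ge0. \tag{A6}
$$

*Proof.* By passing to the limit along the covers $G_n$, it suffices to prove (A6) for a finite matrix $Z$, with $F=\mathrm{tr\,Log}\,Z$ and $h_v=(Z^{-1})_{vv}$. A term $\zeta$ enters (A6) through $q=\zeta h_v=\zeta\,\partial_\zeta F$.

We first eliminate the columns, using two operations.

- If a column has several terms, remove one of them, $\zeta$. Attach to the column, by an edge of weight one, a new row with the single term $1/\zeta$.
- If a column $\boldsymbol\xi_\mu$ has a single term $\zeta$, remove the column by a Schur complement. This adds $\zeta^{-1}\boldsymbol\xi_\mu\boldsymbol\xi_\mu^T$ to the row block, and we count $1/\zeta$ as a row term.

In both cases $\sum_v\tau_v$ increases by one and $F$ decreases by $\mathrm{Log}\,\zeta$. The branches agree by continuity from positive terms. Thus $T$ changes by $-\mathrm{Re}\,\Lambda(\arg\zeta)$. The logarithmic derivative of the new $F$ with respect to $1/\zeta$ is $1-q$. The summand $-\mathrm{Re}[\Lambda(\arg\zeta)q]$ therefore becomes $\mathrm{Re}[\Lambda(\arg\zeta)(1-q)]$, and the left side of (A6) is unchanged.

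We are left with a matrix $Y=\sum_lz_lQ_l$ of some size $n$. Here $z_l\in\mathbb H$, the $Q_l$ are real and positive semidefinite, and $\mathrm{Re}\,Y$ is positive definite. We must show that

$$
\mathrm{Im\,tr\,Log}\,Y+n\theta_0+\sum_l\mathrm{Re}\big[\Lambda(-\arg z_l)\,z_l\,\mathrm{tr}(Q_lY^{-1})\big]\ge0. \tag{A7}
$$

Diagonalizing the forms $\mathrm{Re}\,Y$ and $\mathrm{Im}\,Y$ simultaneously, choose a real invertible $B$ with $B^TYB=\mathrm{diag}(e^{-i\vartheta_j})$ and $|\vartheta_j|<\pi/2$. Deforming $\mathrm{Im}\,Y$ to zero shows that $\mathrm{Im\,tr\,Log}\,Y=-\sum_j\vartheta_j$.

Put $q_{lj}=z_l(B^TQ_lB)_{jj}\,e^{i\vartheta_j}$. Then $\sum_lq_{lj}=1$ and $\sum_jq_{lj}=z_l\,\mathrm{tr}(Q_lY^{-1})$. The left side of (A7) therefore equals

$$
\sum_{l,j}\Big\{\mathrm{Im}\,q_{lj}-\mathrm{Re}\big[(\Lambda(\vartheta_j)-\Lambda(-\arg z_l))\,q_{lj}\big]\Big\}.
$$

Each summand is nonnegative by Lemma 2(ii). ∎

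### 4. The bound on the universal cover

**Proposition.** *Let $s>1$ and $P=(1+\gamma)N\ge N$. Suppose that all $a_e\le1$, $\sum_ea_e\le DN$, and $\nu([0,s))\le kN$. Then Eq. (6) holds, with $C_s$ locally bounded on $(1,\infty)$.*

*Proof.* We may assume that $D$ is large and that $\rho(k,\gamma)\le2s/\sqrt D$, since otherwise there is nothing to prove. Lemma 1 then gives

$$
\sum_vh_v^0\le CND^{-1/2}. \tag{A8}
$$

Below, $C$ depends only on $s$, and $C_\epsilon$ denotes a bound of the form $C\epsilon^{-b}$ with $b$ absolute. We take $\epsilon=D^{-c_0}$, where the absolute constant $c_0>0$ is so small that $C_\epsilon D^{-1/8}\le\epsilon$ for each of the finitely many such bounds that occur. Fix $\omega\in[\epsilon^{1/4},\pi/2]$ and put $\theta_0=\pi/2-\omega$.

*Step 1: an upper bound on $T$.* Let $s_1=s-\sqrt\epsilon$, and first give every vertex the potential $\eta=\epsilon+is_1$. For $\sigma\ge s$,

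$$
\arg(\eta^2+\sigma^2)\le\frac{2\epsilon s}{\sigma^2-s_1^2}\le\frac{C\sqrt\epsilon}{1+\sigma^2}.
$$

For $\sigma<s$ the argument is at most $\pi$. Equations (A2) and (A8) give

$$
T\le N\big(\pi k+\gamma\omega+C\sqrt{\epsilon/D}\big). \tag{A9}
$$

Let $U=\{v:h_v^0>D^{-1/4}\}$ and let $S$ be its complement. By Eq. (A8), $|U|\le CND^{-1/4}$. On $U$, replace the potential by $\epsilon(1-i\tau_v\tan\theta_0)$. This only lowers imaginary parts, and $\partial\,\mathrm{Im}F/\partial\,\mathrm{Im}\,\eta_v=\mathrm{Re}\,h_v>0$. Hence (A9) still holds. We keep these potentials from now on.

*Step 2: size estimates.* Every potential lies within hyperbolic distance $\ln(C/\epsilon)$ of $1$ in $\mathbb H$. The Schwarz–Pick lemma on a product of half-planes gives

$$
\frac\epsilon C\,h^0\le\mathrm{Re}\,h\le|h|\le\frac C\epsilon\,h^0\qquad\text{for }h=h_v\text{ and }h=h_{u\to v}.
$$

Thus the arguments of all these numbers have cosine at least $1/C_\epsilon$, and $|q_e|\le C_\epsilon q_e^0$. In particular $\sum_{e\ni v}|q_e|\le C_\epsilon$ for every $v$.

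If $e=uv$ with $u\in S$, Lemma 1 gives $|q_e|\le C_\epsilon D^{-1/4}h_v^0\le1/2$. Summing over $v$ with Eq. (A8), we get

$$
\sum_{e\not\subset U}|q_e|^2\le C_\epsilon ND^{-3/4}. \tag{A10}
$$

*Step 3: a lower bound on $T$.* Put $\theta_v=\tau_v\arg h_v$ and $\Lambda_v=\tau_v\Lambda(\theta_v)$. Let $T_U$ be the quantity $T$ for the subgraph induced on $U$, with potentials $\eta_v+\sum_{u\in S}a_{uv}h_{u\to v}$. By Schur's formula, this subgraph has the same $h_v$ and $q_e$ as $G$. Equation (A4) therefore gives

$$
T=T_U-\sum_{v\in S}\mathrm{Re}\,\Lambda_v+\sum_{e\not\subset U}\arg(1-q_e).
$$

Since $p_v+\sum_{e\ni v}q_e=1$, we can write

$$
-\mathrm{Re}\,\Lambda_v=\mathrm{Im}\,p_v-\mathrm{Re}(\Lambda_vp_v)+\sum_{e\ni v}\big[\mathrm{Im}\,q_e-\mathrm{Re}(\Lambda_vq_e)\big].
$$

Also $\arg(1-q_e)=-\mathrm{Im}\,q_e+O(|q_e|^2)$. Up to an error of the size (A10), we obtain $T=T_1+T_2+T_3$ with

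$$
\begin{aligned}
T_1&=\sum_{v\in S}\big[\mathrm{Im}\,p_v-\mathrm{Re}(\Lambda_vp_v)\big],\\
T_2&=\sum_{e=uv\subset S}\big[\mathrm{Im}\,q_e-\mathrm{Re}((\Lambda_u+\Lambda_v)q_e)\big],\\
T_3&=T_U-\sum_{e=uv,\ u\in S,\ v\in U}\mathrm{Re}(\Lambda_uq_e).
\end{aligned}
$$

For an edge $e=i\mu$ inside $S$, put $r_e=a_e|h_ih_\mu|$ and $\beta_e=\theta_i-\theta_\mu$. By Eq. (A3), $q_e=r_ee^{i\beta_e}+q_e^2$. Since $\Lambda_i+\Lambda_\mu=\Lambda(\theta_i)-\Lambda(\theta_\mu)$, Lemma 2(ii) and Eq. (A10) give $T_2\ge-C_\epsilon ND^{-3/4}$.

For $T_3$, apply Lemma 3 to the subgraph on $U$, with terms $\eta_v$ and $a_{uv}h_{u\to v}$. The terms $\eta_v$ drop out because $\Lambda(\theta_0)=0$. The term $a_{uv}h_{u\to v}$ contributes $-\mathrm{Re}[\tau_u\Lambda(\tau_u\arg h_{u\to v})\,q_e]$. As $h_u=(1-q_e)h_{u\to v}$, this differs from $-\mathrm{Re}(\Lambda_uq_e)$ by at most $C_\epsilon|q_e|^2$. Hence $T_3\ge-C_\epsilon ND^{-3/4}$.

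The summand of $T_1$, written with $\theta=\theta_v$ and $\tau=\tau_v$, equals

$$
|h_v|\Big\{s_1m_\tau(\theta)+\epsilon\big[g(\theta)\sin\theta+\tau\sin\theta-\tau(\theta-\theta_0)\cos\theta\big]\Big\}.
$$

By Lemma 2(i), the square bracket is at least $-6$, while $m_\tau\ge\frac19\sin^2\omega\ge\sqrt\epsilon/23$. Setting $H_v=|h_v|\,m_{\tau_v}(\theta_v)/\sin\omega$, we conclude that

$$
T\ge s\sin\omega\,(1-C\sqrt\epsilon)\sum_{v\in S}H_v-C_\epsilon ND^{-3/4}. \tag{A11}
$$

*Step 4: a fractional matching.* In this step all edges lie inside $S$. In the last identity of (A3), discard $p_v$, the terms $q_e^2$ and the edges meeting $U$. Step 2 and Eq. (A8) give

$$
\sum_{v\in S}\Big|1-\sum_{e\ni v}r_ee^{i\beta_e}\Big|\le C_\epsilon ND^{-1/4}. \tag{A12}
$$

Multiply the imaginary part of the expression at $v$ by $\arg h_v$ and sum over $v$. Since $\beta_{uv}=\arg h_u+\arg h_v$, this gives

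$$
\sum_er_e\beta_e\sin\beta_e\le C_\epsilon ND^{-1/4}.
$$

By Step 2, $|\beta_e|\le\pi-1/C_\epsilon$ and $\sum_er_e\le C_\epsilon N$. The Cauchy–Schwarz inequality then yields

$$
\sum_er_e|\beta_e|\le C_\epsilon ND^{-1/8}. \tag{A13}
$$

Lemma 2(i) and the Lipschitz bound on $m_-$ give $a_eH_iH_\mu\ge r_e(1-C_\epsilon|\beta_e|)$. So the weights $f_e=\min(r_e,a_eH_iH_\mu)$ satisfy

$$
\sum_{v\in S}\Big|1-\sum_{e\ni v}f_e\Big|\le C_\epsilon ND^{-1/8}
$$

by (A12) and (A13). Visit the vertices in turn, lowering the incident weights whenever their sum exceeds one. The total loss is at most the last bound. We obtain weights with

$$
0\le f_{uv}\le a_{uv}H_uH_v,\qquad\sum_{e\ni v}f_e\le1,\qquad\sum_ef_e\ge N(1-C_\epsilon D^{-1/8}).
$$

The arithmetic–geometric mean inequality and Hölder's inequality now give

$$
\sum_{v\in S}H_v\ge\sum_{e=uv}f_e(H_u+H_v)\ge2\sum_e\frac{f_e^{3/2}}{a_e^{1/2}}\ge\frac{2(\sum_ef_e)^{3/2}}{(\sum_ea_e)^{1/2}}\ge\frac{2N}{\sqrt D}\big(1-C_\epsilon D^{-1/8}\big). \tag{A14}
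$$

*Step 5: conclusion.* Combining (A9), (A11) and (A14), and using $\sin\omega\ge2\epsilon^{1/4}/\pi$, we find

$$
\frac{\pi k+\gamma\omega}{\sin\omega}\ge\frac{2s}{\sqrt D}\big(1-C\epsilon^{1/4}\big)\qquad\text{for }\omega_1\le\omega\le\frac\pi2,
$$

where $\omega_1=\epsilon^{1/4}$. For $\omega<\omega_1$, the left side is at least $\pi k/\sin\omega_1+\gamma$. This is at least $\sin\omega_1/\omega_1$ times its value at $\omega_1$. Equation (6) follows with $c=c_0/4$. ∎

### 5. Proof of Theorem 2

Fix $\Delta>0$ and $s'\in(1,s)$. Set to zero every row and column with more than $\Delta$ nonzero entries. This perturbation has rank at most $KN/\Delta$, with $K$ independent of $\Delta$ and $N$. It changes the number of singular values below $s$ by at most that amount.

The truncated matrices have norm at most $\Delta$ and diverging girth. For large $N$, each fixed even moment of their singular values therefore agrees with that of the measure $\nu$ of their universal cover. Polynomial approximation gives $\nu([0,s'))\le(k+K/\Delta+o(1))N$.

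Apply the Proposition, and let $N\to\infty$, $\Delta\to\infty$ and $s'\to s$ in this order. For each fixed $\omega$ in Eq. (2), the inequality is linear in $k$ and $\gamma$, so it passes to the limit. ∎

## Appendix B: Estimates of the probabilities

### 1. Preliminaries and the case $x\le1/d$

Let $\widehat\Psi_x(k)$ be defined as in Eq. (1), but for the event $\mathcal I_N(x)\le kN$. We claim that

$$
\widehat\Psi_x(k)\le\Psi_x(k)\le\widehat\Psi_x(k)+\alpha dk. \tag{B1}
$$

The first inequality is clear. For the second, put $n=\lfloor kN\rfloor$. Let $\mathcal E_j$ be the event that the count equals $n$ after the first $j$ rows are set to zero. Erasing a row changes the count by at most one, and erasing $n$ rows makes it at least $n$. Hence $\{\mathcal I_N(x)\le n\}\subset\bigcup_{j=0}^n\mathcal E_j$. Since $\mathcal E_j$ is independent of the first $j$ rows,

$$
\mathrm{Prob}[\mathcal I_N(x)=n]\ge(1-d/N)^{jP}\,\mathrm{Prob}[\mathcal E_j].
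$$

Choosing the most likely $\mathcal E_j$ proves (B1).

At least $N!$ matrices have a single one in each row, all in distinct columns. They have $\mathcal I_N(x)=0$ for $x\le1/d$, and each has probability at least $(d/N)^N(1-d/N)^{NP}$. Thus $\widehat\Psi_x(k)\le\alpha d+1-\ln d$ for all $k\ge0$. This proves Theorem 1(a) and the first part of Eq. (5).

From now on $s=\sqrt{dx}>1$ and $\gamma=\alpha-1$.

### 2. Upper bound on the probability

Let $D>\alpha d$ be any number for which Eq. (6) fails. By Theorem 2, there are $\delta>0$ and $L$ such that the following holds for large $N$. Every zero-one matrix with girth above $L$ and at most $DN$ ones has more than $(k+\delta)N$ singular values below $s$.

Suppose that $\mathcal I_N(x)\le kN$ and that $\boldsymbol\xi$ has at most $DN$ ones. Then its graph contains at least $j=\lceil\delta N/L\rceil$ edge-disjoint cycles of length at most $L$. Otherwise, deleting a maximal family of such cycles would raise the girth above $L$ by a perturbation of rank at most $\delta N$, which is a contradiction.

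The expected number of cycles of length at most $L$ is bounded by a constant $K$. The union bound of Erdős and Tetali [16] shows that $j$ edge-disjoint ones exist with probability at most $K^j/j!$. This is superexponentially small in $N$.

Outside this event, $\mathcal I_N(x)\le kN$ requires more than $DN$ ones. Chernoff's bound gives

$$
\widehat\Psi_x(k)\ge D\ln\frac D{\alpha d}-D+\alpha d. \tag{B2}
$$

If $k=\gamma=0$, then Eq. (6) fails for every large $D$, so $\Psi_x(0)=\infty$. If $k+\gamma$ is small and positive, it fails for $D=D_*-3C_sD_*^{1-c}$. Since $\ln\alpha\le\gamma\le2s/\sqrt{D_*}$, Eq. (B2) gives the lower bound in Eq. (3), after decreasing $c$.

### 3. Lower bound on the probability

Fix integers $d_1\ge d_2\ge3$, and put $\sigma_\pm=\sqrt{d_1-1}\pm\sqrt{d_2-1}$. Consider the zero-one matrices with $N'$ rows of sum $d_1$ and $P'=d_1N'/d_2$ columns of sum $d_2$. We use three known facts as $N'\to\infty$.

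1. Their number is $e^{O(1)}(d_1N')!/(d_1!^{N'}d_2!^{P'})$, because the configuration model is simple with probability bounded away from zero [17].
2. A uniformly chosen one is locally tree-like. Its singular value distribution therefore converges in probability to the law [10] with density

$$
\frac{d_1\sqrt{(\sigma_+^2-\sigma^2)(\sigma^2-\sigma_-^2)}}{\pi\sigma\,(d_1d_2-\sigma^2)},\qquad\sigma_-<\sigma<\sigma_+. \tag{B3}
$$

3. If $d_1>d_2$, then with probability tending to one all its $N'$ singular values are at least $\sigma_--o(1)$. This is Theorem 4(ii)–(iii) in the arXiv version of [11].

Let $k+\gamma$ be small and positive, and choose

$$
d_1=\lceil D_*+D_*^{2/3}\rceil,\qquad d_2=\min\big(d_1,\lfloor d_1/\alpha\rfloor+1\big).
$$

Then $\gamma'=d_1/d_2-1$ is nonnegative and satisfies $\gamma-\alpha^2/d_1\le\gamma'\le\gamma=O(d_1^{-1/2})$. Moreover $\gamma'<\gamma$ if $\alpha>1$. Let $k'$ be the mass that (B3) gives to $[0,s]$. We claim that either $\sigma_->s$ or $k'<k$.

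Suppose that $\sigma_-\le s$, and write $\sigma_-=s\cos\omega$ with $0\le\omega\le\pi/2$. On $[\sigma_-,s]$, the density (B3) equals $2\sqrt{\sigma^2-\sigma_-^2}/(\pi\sigma\sqrt{d_1})$ up to a factor $1+O(d_1^{-1/2})$. Also $\gamma'=\sigma_+\sigma_-/d_2$. Up to factors of the same kind,

$$
\pi k'=\frac{2s}{\sqrt{d_1}}(\sin\omega-\omega\cos\omega),\qquad\gamma'=\frac{2s}{\sqrt{d_1}}\cos\omega .
$$

Inserting this $\omega$ in Eq. (2), as a limit if $\omega=0$, gives

$$
\rho(k',\gamma')\le\frac{2s}{\sqrt{d_1}}+O(1/d_1). \tag{B4}
$$

If $k'\ge k$, it follows that $2s/\sqrt{D_*}=\rho(k,\gamma)\le2s/\sqrt{d_1}+O(1/d_1)$. This is false for large $D_*$, because $D_*^{-1/2}-d_1^{-1/2}$ is of order $D_*^{-5/6}$. The claim follows.

Now place a biregular block on the first $N'=d_2\lfloor N/d_2\rfloor$ rows and the first $P'$ columns.

- If $k'<k$, set all other entries to zero.
- Otherwise $\sigma_->s$. Then $d_1>d_2$ and $\alpha>1$, so of order $N$ columns are unused. Give each of the fewer than $d_2$ remaining rows $\lceil s^2\rceil$ ones in columns of its own, and set all other entries to zero.

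By facts 2 and 3, a fraction $1-o(1)$ of these matrices have $\mathcal I_N(x)\le kN$. Each has probability $(d/N)^{d_1N}e^{-\alpha dN+o(N)}$. Fact 1 and Stirling's formula give

$$
\widehat\Psi_x(k)\le d_1\ln\frac{d_2}d-d_1+O(\ln d_1)=D_*\ln\frac{D_*}d-D_*+O\big(D_*^{2/3}\ln D_*\big). \tag{B5}
$$

Together with (B1) and (B2), this proves Theorem 1(c).

For any $(k,\gamma)\ne(0,0)$, we can apply the construction to a small multiple of $(k,\gamma)$ and leave the extra columns empty. Hence $\Psi_x(k)<\infty$, which completes Theorem 1(b).

It remains to justify the statement in Sec. III about conditioned samples. The previous subsection excludes fewer than $(D_*-CD_*^{1-c})N$ ones. Comparing Chernoff's bound with (B1) and (B5) excludes more than $(D_*+CD_*^{1-c})N$.

### 4. The cumulant generating function

Let $\alpha=1$, $x>1/d$ and $y>1$. For every $k$ we have $\mathcal F_x(y)\le ky+\widehat\Psi_x(k)$. Splitting the range of $\mathcal I_N(x)/N$ at the points $k_j=j/y$, with $1\le j\le\lceil y\rceil$, gives

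$$
\mathcal F_x(y)\ge\min_j\big[k_jy+\widehat\Psi_x(k_j)\big]-1 .
$$

Values $k_j>y^{-1/3}\ln y$ cost more than $y^{2/3}\ln y$. For the other values, Eqs. (4) and (B1) give

$$
\widehat\Psi_x(k_j)\ge(1-o(1))\,\frac A{k_j^2},\qquad A=\frac{8dx}{3\pi^2}\ln y .
$$

The function $ky+A/k^2$ attains its minimum $(27Ay^2/4)^{1/3}$ at $k=(2A/y)^{1/3}$, and at this point $\widehat\Psi_x(k)\sim A/k^2$. The two bounds therefore match, which proves the second part of Eq. (5).
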